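# Bidirectional causal inference for binary outcomes with one continuous instrument and unknown error distributions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two binary traits that influence each other can be modelled as the signs of two latent variables linked by simultaneous linear equations. Deng, Shuai and Luo (2026) identified the two causal effects from two instruments, assuming independent normal errors with equal variances. We remove normality and one of the instruments at the same time. We keep independence and equal finite variances. One error must satisfy an overlap condition, the characteristic function of the other must vanish on no interval, and the instrument must have full support (an interval suffices under a smoothness condition). Both effects and both standardized error distributions are then identified, provided that the instrumented trait affects the other trait and the product of the effects is not $\pm1$. Counterexamples show that the restrictions on the effects, on overlap and on the instrument cannot be dropped. Under similar conditions a second valid instrument, which may be binary, identifies the effects in the presence of an additive normal confounder with unknown covariance.

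## 1. Introduction

Many pairs of diseases are thought to aggravate one another, heart disease and diabetes being a familiar example. Surveys usually record only whether each disease is present. The analyst must then separate two opposite causal effects without observing either of the quantities on which they act.

For continuous traits, instrumental variables (IVs) are the standard tool. Hausman and Taylor (1983) showed how covariance restrictions on the errors can replace excluded instruments in a linear simultaneous system. In Mendelian randomization, Li and Ye (2022) and Xie et al. (2024) studied bidirectional effects with some invalid instruments, and Mo and Zhao (2026) identified them from many variants with independent non-Gaussian direct effects. These arguments rest on linear associations among observed variables.

For binary traits, simultaneous equations in normal latent variables go back to Mallar (1977) and Heckman (1978). The closest work to ours is Deng, Shuai and Luo (2026), henceforth DSL. Their Proposition 1 expresses both effects through probit coefficients. It needs a valid IV for each direction and independent normal errors with equal variances. They treat correlated errors by sensitivity analysis, and refer to a supplementary section on non-Gaussian errors, which we have not seen. Distribution-free treatments of simultaneous models with limited outcomes, such as Matzkin (2012), use a separate continuous regressor for each latent equation. Khan, Maurel and Zhang (2020) exploit independent error components, but in a triangular model with a binary endogenous regressor.

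A difficulty arises when there is only one instrument and no parametric assumption. The data then have the form of bivariate current status data with a common monitoring time. They reveal two marginal distributions and the diagonal of the joint distribution function, and nothing more (Jewell, van der Laan and Lei, 2005). These three functions do not in general determine a covariance, so the argument of Hausman and Taylor is unavailable.

This paper makes three contributions. First, we prove that independence of the errors nevertheless makes one sufficiently variable instrument enough for both directions, under the conditions of Section 2.2 and outside an explicit exceptional set of effects. Apart from those conditions the error distributions are arbitrary, and they may be normal. Second, we extend the result to two forms of unmeasured confounding and to an invalid second instrument. Third, we show that the exceptional set is exact, and that our requirement on the instrument reflects a real obstruction: with finitely supported instruments, even two valid IVs fail once normality is dropped.

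Section 2 gives the model, the assumptions and the main theorem. Section 3 relaxes independence and the exclusion restriction (ER). Section 4 contains the counterexamples, and Section 5 concludes. The remaining proofs and a consistent estimator are in the Supplementary Materials at the end.

## 2. Notation and Framework

### 2.1 Binary bidirectional model

Write $a=\beta_{x\to y}$ and $b=\beta_{y\to x}$ for the causal effects, and put $r=ab$. The model of DSL is
$$
\begin{aligned}
X^\circ&=bY^\circ+\mu_{xz}Z+U, & X&=\mathbb I(X^\circ>0),\\
Y^\circ&=aX^\circ+\mu W+V, & Y&=\mathbb I(Y^\circ>0).
\end{aligned}\tag{2.1}
$$
We absorb the intercepts into $U$ and $V$, whose means are therefore unrestricted. Our main result concerns the model without $Z$,
$$
X^\circ=bY^\circ+U,\qquad Y^\circ=aX^\circ+\mu W+V,\tag{2.2}
$$
in which only $(X,Y,W)$ is observed. Throughout, $r\ne1$, $\mu\neq0$, and the instruments are independent of $(U,V)$. When $Z$ is present, it is nonconstant and $\mu_{xz}\ne0$. Other covariates can be handled by conditioning on them.

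A *structure* consists of the coefficients and the law of $(U,V)$. A quantity is *identified* if it takes the true value in every structure that satisfies the stated assumptions and reproduces the law of the observed variables.

### 2.2 Assumptions

Let $F_R$ and $\phi_R$ denote the distribution function and the characteristic function of a random variable $R$.

**Assumption 1 (Independence).** (i) $U$ and $V$ are independent, and $\operatorname{Var}U=\operatorname{Var}V=\sigma^2\in(0,\infty)$. (ii) $\phi_V$ vanishes identically on no interval.

Equality of the variances is a choice of units. Dividing $Y^\circ$ by $\lambda>0$ leaves the data unchanged and turns $(a,b)$ into $(a/\lambda,\lambda b)$, so some convention is needed, and we use that of DSL. Part (ii) holds whenever $V$ is infinitely divisible or $\mathbb Ee^{\epsilon|V|}<\infty$ for some $\epsilon>0$.

**Assumption 2 (Overlap).** $U$ takes both signs with positive probability, and either (i) $U$ is unbounded, or (ii) $\operatorname{pr}(0<U<\epsilon)>0$ and $\operatorname{pr}(-\epsilon<U<0)>0$ for every $\epsilon>0$.

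If the support of $U$ is an interval, Assumption 2 says only that $U$ takes both signs.

**Assumption 3 (Instrument variation).** Either (i) the support of $W$ is $\mathbb R$, or (ii) it has a finite accumulation point and $V$ has an additive component $V^*$, independent of $(U,V-V^*)$, with $\int e^{\epsilon|t|}|\phi_{V^*}(t)|\,dt<\infty$ for some $\epsilon>0$.

Under (i) the errors need not have densities. Under (ii) an arbitrarily short interval of instrument values is enough. If $U$ and $V$ are independent and $V$ is normal, logistic, Student $t$ or a finite normal mixture, one can take $V^*=V$. The normal errors of DSL thus satisfy every condition that Assumptions 1–3 place on $(U,V)$.

Solving (2.2) gives the reduced form
$$
X^\circ=\frac{b\mu}{1-r}(W-S),\quad Y^\circ=\frac{\mu}{1-r}(W-T),\qquad
S=-\frac{U/b+V}{\mu},\quad T=-\frac{aU+V}{\mu},\tag{2.3}
$$
where the expressions involving $S$ require $b\ne0$. The thresholds $S$ and $T$ are the instrument values at which an individual's two outcomes switch. Put $M=\max(S,T)$, $v_S=\operatorname{Var}S$ and $v_T=\operatorname{Var}T$.

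### 2.3 Identification

**Theorem 1.** *Consider Model (2.2) under Assumptions 1–3.*

*(a) The product $r$ and the signs of $a$ and $b$, zero included, are identified.*

*(b) If $b\ne0$ and $r\ne-1$, both causal effects are identified, and*
$$
\beta_{y\to x}=\operatorname{sgn}(b)\sqrt{\frac{v_T-r^2v_S}{v_S-v_T}},\qquad
\beta_{x\to y}=\frac{r}{\beta_{y\to x}}.\tag{2.4}
$$
*So are $\mu/\sigma$ and the laws of $U/\sigma$ and $V/\sigma$. If the true $U$ is unbounded, competing structures need not satisfy Assumption 2.*

*(c) For every $(a,b)\ne(0,0)$ with $b=0$ or $r=-1$, there are errors satisfying the assumptions for which $(a,b)$ is not identified, whatever the law of $W$.*

Hence the effects are identified for all admissible errors exactly on the set $\{b\ne0,\ r\neq-1\}\cup\{(0,0)\}$. The conditions in (b) can be read off the observed law: $b\neq0$ means that $X$ depends on $W$, and then $r\ne-1$ means that $v_S\ne v_T$. The formula of DSL also breaks down at $r=-1$, where it reads $0/0$.

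The proof has two parts. The first describes what the data reveal. It combines the special regressor argument (Lewbel, 2000) with analytic continuation, which is used for a similar purpose by Fox et al. (2012).

**Lemma 1.** *In Model (2.2) under Assumption 3, the signs of $b$ and $\mu/(1-r)$ are identified. If $b\neq0$, the three marginal laws of $S$, $T$ and $M$ are identified. If $b=0$, the joint law of $(X,T)$ is identified.*

The second part is the main step. It recovers a joint distribution from those three marginal laws.

**Lemma 2.** *Let $T=B+\alpha D$ and $S=T+D$, where $\alpha\in\mathbb R$, $B$ and $D$ are independent with finite variances, $\phi_B$ vanishes on no interval, and $D$ satisfies Assumption 2 in place of $U$. If $v_S\ne v_T$, the marginal laws of $S$, $T$ and $\max(S,T)$ determine $\alpha$ and the laws of $B$ and $D$ among all such representations. If $D$ is unbounded, competing representations need not satisfy Assumption 2.*

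The idea is that the data contain convolutions of $B$ with a nonnegative variable and with a nonpositive one. These let us compare the tails of two candidate representations. If $D$ is unbounded, two different values of $\alpha$ would force it to have infinite mean.

In the two-instrument model, Theorem 1 can be applied from either side. This gives a distribution-free counterpart of Proposition 1 of DSL for all effects at which their formula is defined.

**Corollary 1.** *In Model (2.1), let $U$ and $V$ each be unbounded above and below. Suppose that Assumption 1 holds and that Assumption 3 holds for $W$ given almost every value of $Z$. Suppose the same with $(V,W)$ and $(U,Z)$ interchanged. If $r\ne-1$, then $(a,b)$ is identified.*

Unlike the result of DSL, ours does not cover finitely supported instruments. Example 4 shows that this cannot be avoided.

## 3. Sensitivity Analysis

### 3.1 Sensitivity analysis for Assumption 1

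Unmeasured confounding makes $U$ and $V$ dependent. Following DSL, put
$$\gamma_1=\operatorname{Var}U/\operatorname{Var}V,\qquad \gamma_2=\operatorname{Cov}(U,V)/\operatorname{Var}V,$$
both variances being positive and finite. The value of $\gamma_1$ fixes the units and is taken as given. Proposition 2 of DSL assumes normality, requires $\gamma_2$ as an input, and returns up to two candidate solutions. We first show that with their two instruments $\gamma_2$ can be learned from the data.

**Assumption 4 (Normal confounder).** $(U,V)=(U_0,V_0)+G$, where $U_0$, $V_0$ and $G$ are independent, $G$ is centered bivariate normal with unknown and possibly singular covariance, and $\phi_{U_0}$ and $\phi_{V_0}$ vanish on no interval.

**Theorem 2.** *Consider Model (2.1) under Assumption 4, with $\gamma_1$ given. Suppose that Assumption 3 holds for $W$ given almost every value of $Z$. If $b\ne0$ and $r\neq-1$, then $a$, $b$ and $\gamma_2$ are identified.*

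The instrument $Z$ may be binary, as it is in the application of DSL. If $G$ is nonsingular, the component $V^*$ in Assumption 3(ii) exists automatically. The case of constant $U_0$ and $V_0$ is the classical simultaneous probit model. What Theorem 2 adds is that their laws may be unknown.

With a single instrument we treat $\gamma_2$ as a sensitivity parameter. We use the factor structure of Khan, Maurel and Zhang (2020), which includes every nonsingular bivariate normal law.

**Assumption 5 (Linear confounding).** $\gamma_1>\gamma_2^2$ and $V=(\gamma_2/\gamma_1)U+V_0$, where $V_0$ is independent of $U$ and $\phi_{V_0}$ vanishes on no interval.

**Proposition 1.** *Consider Model (2.2), restricted to $r<1$, under Assumptions 2, 3 and 5. Suppose that $b\ne0$ and $v_S\ne v_T$. With $D=S-T$, the quantities*
$$\alpha=\frac{\operatorname{Cov}(T,D)}{\operatorname{Var}D},\qquad \omega=\sqrt{\frac{\operatorname{Var}D}{\operatorname{Var}(T-\alpha D)}}$$
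*are identified. Given $(\gamma_1,\gamma_2)$, the effects are uniquely determined by*
$$
a=\alpha d-\frac{\gamma_2}{\gamma_1},\qquad b=\frac1{a+d},\qquad\text{where}\quad d=\operatorname{sgn}(b)\,\omega\,\frac{\sqrt{\gamma_1-\gamma_2^2}}{\gamma_1}.\tag{3.1}
$$

### 3.2 Further sensitivity analysis for the ER assumption

Now let $Z$ act directly on both traits:
$$
X^\circ=bY^\circ+\mu_{xz}Z+U,\qquad Y^\circ=aX^\circ+\eta Z+\mu W+V.\tag{3.2}
$$
Corollary 1 of DSL treats this model with normal errors and a prespecified value of $\eta_0=\eta/\mu_{xz}$. Neither is needed when $W$ varies enough.

**Corollary 2.** *Consider Model (3.2) under Assumption 1, with $U$ unbounded above and below. Suppose that Assumption 3 holds for $W$ given almost every value of $Z$. If $b\ne0$ and $r\ne-1$, then $a$, $b$ and $\eta_0$ are identified.*

## 4. Numerical Examples

All examples in this section are exact. Most use the following construction. Given $r\in[-1,1)$ and nondegenerate $A$ and $B$ with finite variances, set
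$$
\mu=1,\quad b=\pm\sqrt{\operatorname{Var}B/\operatorname{Var}A},\quad a=r/b,\quad U=-bA,\quad V=-B.\tag{4.1}
$$
Then $\operatorname{Var}U=\operatorname{Var}V$, $S=B+A$ and $T=B+rA$. When $S$ and $T$ have continuous distributions, the conditional probabilities of $(X,Y)$ given $W$ are linear combinations of $1,F_S,F_T,F_M$. Two such structures are therefore observationally equivalent if they share these functions and the sign of $b$.

In Examples 1–3, $G$ is a nondegenerate normal variable independent of everything else. In each of them $B$ is independent of $A$, contains $G$ and has an exponential moment. So Assumption 1 and the error condition in Assumption 3(ii) hold.

**Example 1 (Exceptional effects).** Let $R$ be symmetric and unbounded, with $|R|>1$ and finite variance. Let $J$ be independent of $R$ and uniform on $(-1,1)$. Compare
$$(A,B)=(R+J,\ G),\qquad (A',B')=(R,\ G+J).$$
Both $A$ and $A'$ satisfy Assumption 2. The ratio $\operatorname{Var}B/\operatorname{Var}A$ can be given any positive value through $\operatorname{Var}G$, and the primed ratio is strictly larger.

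For $r=-1$, use (4.1). The variables $B+A$, $B-A$ and $M=B+|A|$ have the same laws as their primed versions, because $|R+J|=|R|+\operatorname{sgn}(R)J$ is distributed as $|R|+J$. Yet $b\ne b'$.

For $b=0$, take $\mu=1$, $a=\pm\sqrt{\operatorname{Var}A/\operatorname{Var}B}$, $U=A/a$ and $V=B$, and likewise with primes. Both structures give $X=\mathbb I(\pm R>0)$ and $Y=\mathbb I(R+J+G+W>0)$, yet $a\ne a'$. This proves Theorem 1(c).

**Example 2 (An error of one sign).** Take $r\ne r'$ in $(0,1)$. Let $A$ and $A'$ be independent and distributed as $\sum_{k\ge0}r^k\xi_k$ and $\sum_{k\ge0}(r')^k\xi_k$, with independent standard exponential $\xi_k$. Put $B=r'A'+G$ and $B'=rA+G$. Then $T=T'$, and both $S$ and $S'$ are distributed as $T$ plus an independent standard exponential variable. Also $M=S$ and $M'=S'$. So $r$ need not be identified if $U$ has only one sign, even when $U$ is unbounded.

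**Example 3 (A bounded error with a gap).** Let $r=1/4$ with $A$ uniform on $\{0,\pm8\}$. Let $r'=1/3$ with $A'$ independent of $A$ and uniform on $\{\pm3,\pm9\}$. Again put $B=r'A'+G$ and $B'=rA+G$, so that $T=T'$. Enumerating the twelve cases shows that in both structures $S-G$ is uniform on the odd integers from $-11$ to $11$, and $M-G$ is uniform on the list
$$(-5,-3,-3,-1,-1,1,1,3,5,7,9,11).$$
For standard normal $G$, the effects $(a,b)=(2/3,\,3/8)$ and $(a',b')\approx(1.168,\,0.285)$ thus produce the same data. Assumption 2 cannot be reduced to the requirement of both signs.

**Example 4 (Finitely supported instruments).** Take Model (2.1) with independent normal errors of variance $\sigma^2$, finitely supported $(Z,W)$, and $(a,b)\ne(0,0)$. The observed law depends on the density $f$ of $V$ through finitely many integrals $\int k_jf$ with bounded $k_j$.

Let $n_m$ be the $N(m,\sigma^2/2)$ density. The function $m^2$ is not in the span of $1$, $m$ and the bounded functions $m\mapsto\int k_jn_m$. So there are finitely many $c_i,m_i$ with
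$$\textstyle\sum_i c_i=\sum_i c_im_i=\sum_i c_i\int k_jn_{m_i}=0\ \text{ for all }j,\qquad \sum_i c_im_i^2=1.$$
Each $n_m/f$ is bounded, so $f+\epsilon\sum_i c_in_{m_i}$ is a density for small $\epsilon>0$. It gives the same observed law and has variance $\sigma^2+\epsilon$. Dividing $Y^\circ$ by $\lambda=(1+\epsilon/\sigma^2)^{1/2}$ restores equal variances and changes the effects to $(a/\lambda,\lambda b)$. All conditions on the errors in Assumptions 1–3 still hold.

**Example 5 (Uncorrelated errors).** Take Model (2.2) with independent normal errors of equal variance, $b\ne0$, $|r|<1$ and $W$ of full support. Add $\epsilon g(s-2)g(t+2)$ to the density of $(S,T)$, where $g(x)=x\,\mathbb I(|x|\le1)$ and $\epsilon>0$ is small. The perturbation has zero margins and lives on $\{s>t\}$. It therefore preserves the laws of $S$, $T$ and $M$, but it changes the variance of $D=S-T$.

Under the new law define $\alpha'$ by $2\alpha'+1=(v_S-v_T)/\operatorname{Var}D$. Then $A'=(1+\alpha')D$ and $B'=T-\alpha'D$ are uncorrelated, and (4.1) gives an equivalent structure with $r'=\alpha'/(1+\alpha')\ne r$. So independence cannot be weakened to zero covariance.

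## 5. Summary

Under Assumptions 1–3, one instrument identifies both effects between two binary traits, together with the standardized error distributions, whenever $b\ne0$ and $ab\ne\pm1$. Under the conditions of Section 3, a second instrument can be used to identify either the strength of normal confounding or its own violation of the exclusion restriction.

Two questions remain. We prove consistency of an estimator but no rate of convergence, and the use of tails in the proof suggests that the rate may be slow. We also maintain the exclusion restriction for $W$ throughout, and do not know whether non-normality can replace it.

## Supplementary Materials

Primes refer to a competing structure, and $\sim$ denotes equality in law. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

### A.1 Proof of Lemma 1

A structure defines $p_{xy}(w)=\operatorname{pr}(X=x,Y=y\mid W=w)$ for every real $w$. For two equivalent structures these functions agree almost surely under the law of $W$, and hence on a dense subset of its support. We claim that they agree on a dense subset of $\mathbb R$.

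This is clear if the support is $\mathbb R$. Otherwise both structures satisfy Assumption 3(ii). By Fourier inversion, the density of $V^*$ extends to a bounded holomorphic function on a strip around the real axis, and hence so does $F_{V^*}$. Given $(U,V-V^*)$, the event $\{X=x,Y=y\}$ says that $V^*+\mu w$ lies in an interval with endpoints $\ell_1\le\ell_2$, possibly infinite, that do not depend on $w$. Thus
$$p_{xy}(w)=\mathbb E\{F_{V^*}(\ell_2-\mu w)-F_{V^*}(\ell_1-\mu w)\}$$
is real analytic. The two versions agree on the support by continuity, and then everywhere by the identity theorem. This proves the claim.

By (2.3), the limits of $\operatorname{pr}(Y=1\mid W=w)$ as $w\to\pm\infty$ are $0$ and $1$, in an order that gives the sign of $\mu/(1-r)$. If $b\ne0$, the limits for $X$ give the sign of $b\mu/(1-r)$. If $b=0$, the probability for $X$ is constant. So both signs are identified.

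Suppose that $b\ne0$. Replace $X$ by $1-X$, or $Y$ by $1-Y$, if the corresponding slope in (2.3) is negative. The conditional means of $X$, $Y$ and $XY$ at $w$ then lie between $F(w-)$ and $F(w)$, for $F=F_S,F_T,F_M$ respectively. Taking limits from the right along the dense set recovers each $F$. If $b=0$, then $X=\mathbb I(U>0)$, and the same argument recovers $\operatorname{pr}(X=x,T\le w)$. ∎

### A.2 Proof of Lemma 2

Let $(\alpha',B',D')$ give the same three laws. Since $M-T=D^+$ and $M-S=D^-$,
$$\mathbb ED^+=\mathbb E(D')^+>0,\qquad \mathbb ED^-=\mathbb E(D')^->0.\tag{A.1}$$
In particular $D'$ takes both signs. After interchanging the representations if necessary, we may assume that either $D$ is unbounded or both $D$ and $D'$ satisfy Assumption 2(ii).

We have $v_S-v_T=(2\alpha+1)\operatorname{Var}D$, and likewise with primes. Interchanging $S$ and $T$ replaces $(\alpha,D)$ by $(-1-\alpha,-D)$. So we may also assume that $\alpha,\alpha'>-1/2$. Put $A=(1+\alpha)D$ and $\rho=\alpha/(1+\alpha)\in(-1,1)$. Then
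$$S=B+A,\qquad T=B+\rho A,\qquad D=(1-\rho)A,$$
and likewise with primes. Take the two representations to be independent.

We repeatedly use a cancellation rule, in which all sums have independent terms:
$$B+R_1\sim B'+R_1'\ \text{ and }\ B+R_2\sim B'+R_2'\quad\Longrightarrow\quad R_1+R_2'\sim R_1'+R_2.\tag{A.2}$$
To prove it, multiply the two identities for characteristic functions crosswise, cancel $\phi_B\phi_{B'}$ on the dense open set where it is nonzero, and use continuity. Cho, Luo and Xiao (2024) use such cross-sums, together with a support boundary, for deconvolution from the joint law of two order statistics.

*Step 1: if $\rho\ne\rho'$, then $\rho\rho'>0$.* Otherwise we may suppose that $\rho\ge0\ge\rho'$, not both zero, since this step uses only (A.1) and (A.2), which are symmetric. By (A.2), $A+\rho'A'\sim A'+\rho A$. The inequality $(x+y)^+\le x^++y^+$ gives
$$
\begin{aligned}
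\mathbb EA^+&\le \mathbb E(A+\rho'A')^++|\rho'|\,\mathbb E(A')^+\\
&=\mathbb E(A'+\rho A)^++|\rho'|\,\mathbb E(A')^+\\
&\le\rho\,\mathbb EA^++(1-\rho')\,\mathbb E(A')^+.
\end{aligned}
$$
The pointwise inequality is strict when $xy<0$, and the event $\{A<0<A'\}$ has positive probability. So the first inequality is strict if $\rho'<0$, and the last is strict if $\rho>0$. Hence $\mathbb ED^+<\mathbb E(D')^+$, contrary to (A.1).

*Step 2: one-sided variables.* We construct $P,P'\ge0$ and $Q,Q'\le0$, independent of each other and of everything else, such that
$$B+P\sim B'+P',\qquad B+Q\sim B'+Q'.\tag{A.3}$$
By Step 1 there are two cases.

If $\rho,\rho'<0$, take $P\sim\max(A,\rho A)$ and $Q\sim\min(A,\rho A)$, and likewise with primes. Then $B+P$ and $B+Q$ have distribution functions $F_M$ and $F_S+F_T-F_M$, which gives (A.3).

If $\rho,\rho'\ge0$, put
$$h_+(w)=\operatorname{pr}(\rho A\le w<A),\qquad h_-(w)=\operatorname{pr}(A\le w<\rho A).$$
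The function $h_+$ vanishes for $w<0$, the function $h_-$ vanishes for $w\ge0$, and $\int h_\pm=\mathbb ED^\pm$. Let $P$ and $Q$ have densities $h_+/\mathbb ED^+$ and $h_-/\mathbb ED^-$, and likewise with primes. Then (A.3) follows from (A.1) and
$$\mathbb Eh_+(w-B)=F_T(w)-F_M(w),\qquad \mathbb Eh_-(w-B)=F_S(w)-F_M(w).$$

For $C>0$, let $\pi(C)$ be the smallest of the four probabilities that $P$, $P'$, $Q$ and $Q'$ lie in $[-C,C]$. Then $\pi(C)\to1$ as $C\to\infty$. If $D$ and $D'$ both satisfy Assumption 2(ii), then $\pi(C)>0$ for every $C>0$. In the first case this holds because the maximum and the minimum are at most $|A|$ in absolute value. In the second it holds because $\int_0^Ch_+\ge(1-\rho)\mathbb E\{A\,\mathbb I(0<A<C)\}$, and similarly for $h_-$.

*Step 3: comparison of tails.* Let $(R,R')$ be either $(A,A')$ or $(\rho A,\rho'A')$. By (A.2) and (A.3), $R+Q'\sim R'+Q$ and $R+P'\sim R'+P$. Hence, for $x\ge0$,
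$$
\begin{aligned}
\operatorname{pr}(R>x)&\ge\operatorname{pr}(R+Q'>x)=\operatorname{pr}(R'+Q>x)\ge\pi(C)\operatorname{pr}(R'>x+C),\\
\operatorname{pr}(R<-x)&\ge\operatorname{pr}(R+P'<-x)=\operatorname{pr}(R'+P<-x)\ge\pi(C)\operatorname{pr}(R'<-x-C).
\end{aligned}
$$
Adding these gives
$$\operatorname{pr}(|R|>x)\ge\pi(C)\operatorname{pr}(|R'|>x+C).\tag{A.4}$$
The same holds with $R$ and $R'$ interchanged.

*Step 4: $\rho=\rho'$.* Suppose not. By Step 1, $|\rho|$ and $|\rho'|$ are positive and distinct. Let $\lambda\in(0,1)$ be the ratio of the smaller to the larger. Put $H(y)=\operatorname{pr}(|A|>y)$ and $\widetilde H(y)=\operatorname{pr}(|A'|>y)$.

If $|\rho|<|\rho'|$, apply (A.4) first to $(\rho A,\rho'A')$ and then to $(A',A)$:
$$H(y)\ge\pi(C)\widetilde H(\lambda y+C/|\rho'|)\ge\pi(C)^2H(\lambda y+C/|\rho'|+C).$$
If $|\rho'|<|\rho|$, apply it first to $(A,A')$ and then to $(\rho'A',\rho A)$:
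$$H(y)\ge\pi(C)\widetilde H(y+C)\ge\pi(C)^2H(\lambda y+\lambda C+C/|\rho|).$$
In both cases, with $K=1+1/\max(|\rho|,|\rho'|)$,
$$H(y)\ge\pi(C)^2H(\lambda y+KC)\qquad(y\ge0,\ C>0).\tag{A.5}$$

Suppose that $A$ is unbounded. Fix $\nu\in(\lambda,1)$, and choose $C$ with $\pi(C)^2\ge\nu$. For $y\ge y_0=KC/(\nu-\lambda)$, (A.5) gives $yH(y)\ge\nu yH(\nu y)$. Therefore $yH(y)\ge y_0H(y_0)>0$ along the sequence $y=y_0\nu^{-k}$. This contradicts $\mathbb E|A|<\infty$, which implies $yH(y)\to0$.

Suppose that $A$ is bounded, and let $m>0$ be the essential supremum of $|A|$. Then $D$ and $D'$ both satisfy Assumption 2(ii), so $\pi(C)>0$ for all $C>0$. Choose $C$ with $\lambda m+KC<m$. At $y=m$ the left side of (A.5) is zero and the right side is positive, again a contradiction. Thus $\rho=\rho'$ and $\alpha=\alpha'$.

*Step 5: the laws.* The relation $A+\rho A'\sim A'+\rho A$ shows that, near zero, $\phi_A/\phi_{A'}$ is unchanged when $t$ is replaced by $\rho t$. Iterating, as is standard in characterization problems (Kagan, Linnik and Rao, 1973), shows that this ratio equals $1$ near zero. Hence $\phi_B=\phi_{B'}$ near zero, and by (A.3), $\phi_P=\phi_{P'}$ near zero.

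The Fourier transform of a finite signed measure on $[0,\infty)$ is holomorphic in the upper half-plane and continuous up to the real axis. By the reflection principle, it can vanish on an interval only if the measure is zero. So $P\sim P'$, and $\phi_P$ vanishes on no interval. Cancelling $\phi_P$ in (A.3) gives $B\sim B'$. Cancelling $\phi_B$ in $B+A\sim B'+A'$ gives $A\sim A'$, and hence $D\sim D'$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Lemma 1 identifies the sign of $b$. Suppose first that $b\neq0$. By (2.3), $T=B+\alpha D$ and $S=T+D$, with
$$B=-\frac V\mu,\qquad D=-\frac{(1-r)U}{b\mu},\qquad \alpha=\frac r{1-r}.$$
Direct calculation gives
$$v_S-v_T=\frac{\sigma^2(1-r^2)}{\mu^2b^2},\qquad v_T-r^2v_S=\frac{\sigma^2(1-r^2)}{\mu^2}.\tag{A.6}$$
The laws of $S$, $T$ and $M$ are identified by Lemma 1. If $v_S=v_T$, then $r=-1$. Otherwise Lemma 2 identifies $\alpha$, and hence $r=\alpha/(1+\alpha)$. In either case the sign of $a=r/b$ is identified.

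For $r\ne-1$, taking the ratio in (A.6) gives (2.4). Next, $|\mu|/\sigma=(\operatorname{Var}B)^{-1/2}$, and the sign of $\mu$ follows from that of $\mu/(1-r)$. The laws of $D$ and $B$ then give those of $U/\sigma$ and $V/\sigma$. The last sentence of (b) follows from the last sentence of Lemma 2.

If $b=0$, then $r=0$. Lemma 1 identifies the sign of $\mu$ and
$$\operatorname{Cov}(X,T)=-\frac a\mu\operatorname{Cov}\{\mathbb I(U>0),U\}.$$
The covariance on the right is positive because $U$ takes both signs, so the sign of $a$ is identified. This completes (a) and (b). Part (c) is Example 1.

For Corollary 1, conditioning on $Z=z$ gives Model (2.2) with error $U+\mu_{xz}z$, which satisfies Assumption 2(i). Theorem 1(b) covers $b\ne0$, and Theorem 1(a) covers $a=b=0$. If $b=0$ and $a\ne0$, condition on $W$ and interchange the two equations. ∎

### A.4 Estimation

Normalize $\sigma=1$ and fix $L<\infty$. Let $\Theta$ consist of the structures $\theta=(a,b,\mu,F_U,F_V)$ of Model (2.2), with independent errors of variance one, that satisfy the following conditions:

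- $(a,b,\mu)$ lies in a fixed compact set on which $b\mu\neq0$ and $ab\ne\pm1$;
- $\mathbb E|U|^3\le L$ and $\mathbb Ee^{|V|/L}\le L$;
- if the support of $W$ is not $\mathbb R$, then $\int e^{|t|/L}|\phi_V(t)|\,dt\le L$.

From independent and identically distributed observations, form the minimum distance criterion
$$\Delta_n(\theta)=\max_{x,y}\,\sup_w\Big|\frac1n\sum_{i=1}^n\mathbb I(W_i\le w)\{\mathbb I(X_i=x,Y_i=y)-p_{xy}(W_i;\theta)\}\Big|.$$
Let $\hat\theta_n\in\Theta$ satisfy $\Delta_n(\hat\theta_n)\le\inf_\Theta\Delta_n+1/n$.

**Proposition S1.** *Suppose that $F_W$ is continuous, that the true structure $\theta_0$ lies in $\Theta$, and that its error $U$ is unbounded and takes both signs. Then, almost surely, the estimated coefficients converge to the true ones and the estimated error laws converge weakly to the true ones.*

*Proof.* Give the error laws the weak topology. The moment bounds give tightness and uniform integrability of $U^2$ and $V^2$, and the inequality constraints are closed by Fatou's lemma. So $\Theta$ is compact. Its members satisfy Assumptions 1 and 3.

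Put $\Gamma_\theta(x,y,w)=\int_{(-\infty,w]}p_{xy}(s;\theta)\,dF_W(s)$. For fixed errors, the instrument values $s\le w$ that produce $(x,y)$ form an interval. By Fubini's theorem, replacing $F_W$ by the empirical distribution function $F_n$ therefore changes $\Gamma_\theta$ by at most $2\|F_n-F_W\|_\infty$, uniformly in $\theta$. The Glivenko–Cantelli theorem now gives, almost surely,
$$\sup_\Theta\big|\Delta_n(\theta)-\|\Gamma_\theta-\Gamma_{\theta_0}\|_\infty\big|\to0,\qquad\text{and hence}\qquad\|\Gamma_{\hat\theta_n}-\Gamma_{\theta_0}\|_\infty\to0.$$

If $\theta_k\to\theta$, then $(X^\circ,Y^\circ,W)$ converges in law. By (2.3) the limit has continuous marginal distributions, so $\Gamma_{\theta_k}\to\Gamma_\theta$ pointwise. Every limit point of $\hat\theta_n$ is thus observationally equivalent to $\theta_0$, and equals $\theta_0$ by Theorem 1(b). ∎

### B.1 Proof of Theorem 2

Take two equivalent structures. Choose $z_0\ne z_1$ at which their conditional laws agree and Assumption 3 holds for both. Given $Z=z$, define $S_z$, $T_z$ and $M_z$ by (2.3) with $U+\mu_{xz}z$ in place of $U$. By Lemma 1, the sign of $b$ and the three marginal laws at $z_0$ and at $z_1$ are common to the two structures. So is
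$$r=\frac{\mathbb ET_{z_1}-\mathbb ET_{z_0}}{\mathbb ES_{z_1}-\mathbb ES_{z_0}}.$$

Fix $z=z_0$ and drop the subscript. Then $S=A+B+G_S$ and $T=rA+B+G_T$, where $A=-(U_0+\mu_{xz}z_0)/(b\mu)$, $B=-V_0/\mu$, and $(G_S,G_T)$ is an independent centered normal vector. Cross-multiplying and cancelling as in (A.2) gives, for a real constant $k$,
$$\phi_A(t)\phi_{A'}(rt)=e^{kt^2}\phi_{A'}(t)\phi_A(rt).$$
Put $k_1=k/(1-r^2)$ and $\psi(t)=e^{-k_1t^2}\phi_A(t)/\phi_{A'}(t)$. Then $\psi(t)=\psi(rt)$ wherever both sides are defined.

Let $\rho=r$ if $|r|<1$, and $\rho=1/r$ otherwise. By Baire's theorem, the set of $t$ with $\phi_{A'}(\rho^jt)\ne0$ for all $j\ge0$ is dense. On this set $\psi(t)=\psi(\rho^jt)\to1$. Hence $\phi_A(t)=e^{k_1t^2}\phi_{A'}(t)$ for all $t$.

It follows that $D=S-T=(1-r)A+G_S-G_T$ satisfies $\phi_D(t)=e^{k_2t^2}\phi_{D'}(t)$ for a real constant $k_2$. By symmetry assume $k_2\le0$. Then $D\sim D'+G^*$ for an independent $G^*\sim N(0,-2k_2)$. If $k_2<0$, then $\mathbb E|x+G^*|>|x|$ for every $x$, and so $\mathbb E|D|>\mathbb E|D'|$. But $\mathbb E|D|=2\mathbb EM-\mathbb ES-\mathbb ET$ is common to the two structures. Therefore $k_2=0$.

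Thus $\operatorname{Var}(S-T)$ is identified, and with it the covariance matrix of $(S,T)$. Up to additive constants, $S-T=-(1-r)U/(b\mu)$ and $T-rS=-(1-r)V/\mu$. Consequently
$$b^2=\gamma_1\frac{\operatorname{Var}(T-rS)}{\operatorname{Var}(S-T)},\qquad a=\frac rb,\qquad \gamma_2=b\,\frac{\operatorname{Cov}(S-T,\,T-rS)}{\operatorname{Var}(T-rS)}.$$
Together with the sign of $b$, these identify all three parameters. ∎

### B.2 Proof of Proposition 1

Put $d=1/b-a=(1-r)/b$, which has the sign of $b$ because $r<1$. By (2.3) and Assumption 5,
$$D=-\frac{dU}\mu,\qquad T=B+\alpha D,\qquad B=-\frac{V_0}\mu,\qquad\alpha=\frac{a+\gamma_2/\gamma_1}d.$$
Since $B$ is independent of $D$, this $\alpha$ is the one in the statement. Lemmas 1 and 2 identify $\alpha$ and $\omega$. Finally,
$$\omega^2=d^2\,\frac{\operatorname{Var}U}{\operatorname{Var}V_0}=\frac{d^2\gamma_1^2}{\gamma_1-\gamma_2^2}.$$
Solving for $d$, $a$ and $b$ gives (3.1). ∎

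### C. Proof of Corollary 2

Given $Z=z$, Model (3.2) is Model (2.2) with errors $U+\mu_{xz}z$ and $V+\eta z$, which satisfy Assumptions 1 and 2. Apply Theorem 1(b) at two values $z_0\ne z_1$, chosen as in Section B.1. This identifies $a$ and $b$, and also $(\mathbb EU+\mu_{xz}z)/\sigma$ and $(\mathbb EV+\eta z)/\sigma$ at both values. Taking differences gives $\mu_{xz}/\sigma$ and $\eta/\sigma$, and hence $\eta_0$. ∎
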